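# A Short Proof of Personalized $w$-Event Privacy for Infinite Stream Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized $w$-event privacy lets each contributor to a data stream choose a window size and a privacy budget. Du et al. (PVLDB 2025) proposed two methods for this setting, Personalized Budget Distribution (PBD) and Personalized Budget Absorption (PBA). Their main theorem says that both satisfy $\boldsymbol w$-Event $\boldsymbol\epsilon$-Personalized Differential Privacy ($(\boldsymbol w,\boldsymbol\epsilon)$-EPDP). In this paper, we give one short proof for both methods. PBD spends half of the budget left in the current window. PBA never computes this remainder, but cannot exceed it: a single cut of the window separates the slots that pay for earlier publications from those that pay for the current one. This removes the boundary estimates of earlier absorption proofs. The argument is self-contained, including the effects of sampling and of adaptively chosen budgets.

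## 1 Introduction

A server that publishes counts indefinitely cannot spend a fixed privacy budget on every release and still protect a user's whole history. $w$-event privacy [10] instead limits the privacy loss over any $w$ consecutive time slots. Du et al. [3] let the window and the budget depend on the user, and prove that PBD and PBA meet every user's requirement [3, Theorem 4.1].

The harder method to analyze is PBA. It gives each slot one *share* of the publication budget. A publication may absorb the shares of $\alpha$ skipped slots before it, and it then nullifies the $\alpha$ slots after it. The proofs in [3, 10, 11] attach all $2\alpha+1$ slots to the publication.

**Example 1.** Let $w=10$, and suppose that publications A, B and C occur at slots 4, 9 and 13. They spend 4, 2 and 3 shares. Consider the window $\{4,\dots,13\}$.

```
slot              1 2 3 | 4 5 6 7 8 9 10 11 12 13 | 14 15
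two-sided blocks  A A A | A A A A B B  B  C  C  C |  C  C
this paper        . . . | A A A A . B  B  C  C  C |  .  .
```

The two-sided blocks cross both ends of the window, so a proof must estimate how much of each block remains inside. In the last row, A and B pay with slots to their right, and the current publication C pays with slots to its left. Each share has its own slot inside the window.

*Is such an assignment always possible?* It is, for every window that ends at a publication, and these are the only windows that need an argument. We make two contributions.

- We state PBD and PBA as one procedure in Section 4.2. In this form, the number of shares that PBA spends is the length of a final segment of the window.
- We prove the privacy theorem for both methods together in Section 4.3, for all window sizes, budgets and stream lengths. The proof cites no Laplace, sampling or composition theorem.

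The algorithms are unchanged, so we report no experiments. The utility estimates of [3] are separate results that we do not revisit.

## 2 Related Work

### 2.1 Data Stream Estimation under Differential Privacy

**Uniform requirements.** Dwork et al. [7] and Chan et al. [2] study private counting under continual observation. Kellaris et al. [10] introduce $w$-event privacy and the distribution and absorption rules. Ren et al. [11] carry these rules to the local model.

The shortest earlier analysis of absorption that we know is the averaging argument of [10, 11]. It rests on two facts. The two-sided blocks are disjoint, and any window containing a publication contains at least $\alpha$ of its absorbed or nullified slots. Each publication's budget is then averaged over the part of its block inside the window. We keep the idea of charging shares to slots. We do not need the second fact, and the disjointness that we use is just the rule that a nullified slot cannot publish.

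**Personalized requirements.** Du et al. [3] analyze PBD by induction. For PBA they list the publications in a window, bound the window length with corrections for the first and last of them, and estimate a ratio of sums. The equality in that estimate presumes at least two publications. A window with only one needs a further case, which uses the cap of $w$ shares. Our count has no such case distinction.

An extended version [5] adds requirements that vary over time. Its proofs were not available to us and are not part of the comparison in Table 1. A local-model sequel [4] enforces the window constraint through an explicit check by each client. PBA has no such check, so for PBA the constraint has to be proved.

**Table 1: Summary of absorption proofs.**

| Proof | Slots attached to a publication | Work at the ends of the window |
|---|---|---|
| Averaging [10, 11] | both sides | bound the overlap of each block with the window |
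| Ratio of sums [3] | both sides | two correction terms, and a case for one publication |
| This paper | one side | none |

### 2.2 Non-Uniformity Differential Privacy

Alaggan et al. [1] allow privacy levels to differ among items. Jorgensen et al. [9] allow them to differ among users, define Personalized Differential Privacy (PDP), and introduce the Sampling Mechanism used by PBD and PBA. Ebadi et al. [8] track a separate budget for each individual. Rogers et al. [12] show that pure privacy losses may be added even when the budgets are chosen adaptively, provided that their sum is always bounded.

Parts (2) and (3) of our proof are the standard calculations behind [6, 9] and [10, 12], respectively. We include them to make the proof complete. The simplification is in part (1).

## 3 Problem Settings

### 3.1 Data Stream

There are $n$ users. User $u_i$ has a public *requirement* $(w_i,\epsilon_i)$, where $w_i$ is a positive integer and $\epsilon_i>0$. Intervals of slots are intervals of integers. The window of $u_i$ ending at slot $t$ is $W_{i,t}=[t-w_i+1,\,t]$.

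**Definition 1** (Data Stream [3, 10]). At slot $t\ge1$, a database $D_t$ holds one row in $\{0,1\}^d$ for each user. A row contains at most one 1, and a zero row means that the user has no event. The count query $Q(D_t)\in\mathbb R^d$ is the sum of the rows. A *stream prefix* is $S_T=[D_1,\dots,D_T]$.

Two databases are *neighboring at $u_j$* if one arises from the other by deleting the event of $u_j$, that is, by setting that row to zero. A function $F$ has *sensitivity at most 1* if $\|F(D)-F(D')\|_1\le1$ for all neighboring $D,D'$. This holds for $Q$. By the triangle inequality, it also holds for $\|Q(\cdot)-\boldsymbol r\|_1$, for any fixed $\boldsymbol r$.

### 3.2 $\boldsymbol w$-Event $\boldsymbol\epsilon$-Personalized Differential Privacy

**Definition 2** (Neighboring Stream Prefixes). We write $S_T\sim_i S'_T$ if

1. the prefixes agree outside some window $W_{i,t}$ with $t\le T$, and
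2. whenever $D_k\ne D'_k$, these databases are neighboring at a user whose requirement is $(w_i,\epsilon_i)$. This user may depend on $k$.

**Definition 3** ($(\boldsymbol w,\boldsymbol\epsilon)$-EPDP [3]). A mechanism $\mathcal M$ satisfies $(\boldsymbol w,\boldsymbol\epsilon)$-EPDP if
$$\Pr[\mathcal M(S_T)\in O]\le e^{\epsilon_i}\Pr[\mathcal M(S'_T)\in O]$$
for all $i$ and $T$, all $S_T\sim_i S'_T$, and all measurable $O$.

These definitions spell out two conventions that are implicit in [3]. First, a requirement protects the events of the users who hold it. The notion then reduces to PDP when all windows have size one, and to $w$-event privacy when all requirements agree, as [3] specifies. Second, neighbors differ by insertion or deletion, which is the relation for which the noise in [3] is calibrated. The Appendix shows that the theorem is false without either convention.

## 4 Personalized Window Size Mechanism

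In this section, we restate the two methods of [3] and then prove their privacy.

### 4.1 Sampling and Budget Selection

The Sampling Mechanism $\mathrm{SM}(D,F,\boldsymbol\beta)$ takes a database, a function of sensitivity at most 1, and positive budgets $\beta_1,\dots,\beta_n$. It selects a threshold $\theta>0$ and keeps the row of each $u_j$ independently with probability
$$p_j=\min\Big\{1,\ \frac{e^{\beta_j}-1}{e^\theta-1}\Big\}.$$
It evaluates $F$ on the sample and adds independent Laplace noise of density $\frac\theta2e^{-\theta|x|}$ to each coordinate. Every call uses fresh randomness.

Optimal Budget Selection (OBS) chooses $\theta\in\{\beta_1,\dots,\beta_n\}$ to minimize
$$\sum_j p_j(1-p_j)+\Big(\sum_j(1-p_j)\Big)^2+\frac2{\theta^2}.$$
We denote the minimum by $err(\boldsymbol\beta)$. The proof uses only that $\theta$ and $err$ are determined by $\boldsymbol\beta$.

### 4.2 Personalized Budget Distribution and Personalized Budget Absorption

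**Basic notations.** One share of $u_i$ is $\sigma_i=\epsilon_i/(2w_i)$. Let $b_{i,t}$ be the publication budget that $u_i$ spends at slot $t$, with $b_{i,t}=0$ for $t\le0$. The *remainder* at slot $t$ is
$$R_{i,t}=\frac{\epsilon_i}2-\sum_{k=t-w_i+1}^{t-1}b_{i,k}.$$
PBA also stores the *first free slot* $f_i$, initially 1. The vector $\boldsymbol r_0$ is fixed and public.

**Algorithm 1: PBD and PBA at slot $t$.** Assignments indexed by $i$ apply to all users.

1. Compute $y_t=\mathrm{SM}\big(D_t,\ \|Q(\cdot)-\boldsymbol r_{t-1}\|_1,\ \boldsymbol\sigma\big)$.
2. Choose the candidate budgets.
   - *PBD:* set $\beta_i=R_{i,t}/2$.
   - *PBA:* if $t<\max_j f_j$, go to line 4. Otherwise set $a_{i,t}=\min\{t-f_i+1,\ w_i\}$ and $\beta_i=a_{i,t}\sigma_i$.
3. If $y_t/d>\sqrt{err(\boldsymbol\beta)}$, make a *publication*: set $b_{i,t}=\beta_i$, in PBA set $f_i=t+a_{i,t}$, and return $\boldsymbol r_t=\mathrm{SM}(D_t,Q,\boldsymbol\beta)$.
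4. Set $b_{i,t}=0$ and return $\boldsymbol r_t=\boldsymbol r_{t-1}$.

This is Algorithms 3–5 of [3] in different notation. Their dissimilarity is $y_t/d$. If $l$ is the last publication slot, their count of nullified slots is $t_{i,N}=a_{i,l}-1$, so $f_i=l+t_{i,N}+1$. Their test $t-l\le\max_i t_{i,N}$ thus reads $t<\max_i f_i$, and their count of absorbed slots $t-l-t_{i,N}$ equals $t-f_i+1$. Before the first publication we take $l=t_{i,N}=0$, in agreement with [3, Example 4].

### 4.3 Analyses

**Privacy Analysis.**

**Theorem 4.1** (Du et al. [3]). *PBD and PBA satisfy $(\boldsymbol w,\boldsymbol\epsilon)$-EPDP.*

*Proof.* **(1) Neither method spends more than the remainder.** Fix a user and drop the index $i$. We claim that $0\le b_t\le R_t$, whatever answers SM returns. The upper bound says that
$$\sum_{k\in W_t}b_k\le\epsilon/2.\tag{1}$$

Assume the claim before slot $t$. Then $R_t\ge0$, since $R_1=\epsilon/2$ and $R_t\ge R_{t-1}-b_{t-1}$. This settles the cases $b_t=0$ and $b_t=R_t/2$. In PBD the same inequality gives $R_t\ge R_{t-1}/2$, so the candidate budgets stay positive.

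It remains to consider a PBA publication at $t$. Cut $W_t$ just before the current first free slot $f\le t$. Each earlier publication $k$ forbade further publications in $[k,k+a_k)$, so these blocks are disjoint and lie before $f$. Hence the earlier publications in $W_t$ spent at most $|W_t\cap(-\infty,f)|$ shares. The current one spends
$$a_t=\min\{t-f+1,\ w\}=|W_t\cap[f,\infty)|$$
shares. The total is at most $|W_t|=w$ shares, which is (1).

**(2) One call to SM costs $u_j$ at most $\beta_j$.** Let $D'$ be $D$ with an event of $u_j$ inserted. Fix an output point and the sample of the other rows. Since $F$ has sensitivity at most 1, keeping the new event multiplies the Laplace density at that point by some $\lambda\in[e^{-\theta},e^\theta]$. The conditional densities under $D'$ and $D$ therefore have ratio $\rho=1-p_j+p_j\lambda$. Convexity of $1/x$ gives $1/\rho\le1-p_j+p_j/\lambda$, so
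$$\max\{\rho,1/\rho\}\le1+p_j(e^\theta-1)\le e^{\beta_j}.$$
The sample of the other rows has the same law under both databases. Averaging over it shows that each output density is at most $e^{\beta_j}$ times the other.

**(3) The costs add along a transcript.** Let $S_T\sim_i S'_T$ agree outside $W_{i,t}$. The *transcript* $z$ of a run lists the answers of all its calls to SM. Algorithm 1 reads the data only through these calls. Earlier answers therefore determine whether a call is made, and also its function and its budgets. Thus both inputs have the same possible transcripts, and a fixed $z$ gives the same numbers $b_{j,k}$ under both. Users with equal requirements receive equal budgets.

For each pattern of publication slots, the density $P_{S_T}(z)$ is the product of the conditional densities of the calls. The factors outside $W_{i,t}$ agree for the two inputs. Applying part (2) to the other factors, and then inequality (1), gives
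$$P_{S_T}(z)\le\exp\Big(w_i\sigma_i+\sum_{k\in W_{i,t}}b_{i,k}\Big)P_{S'_T}(z)\le e^{\epsilon_i}P_{S'_T}(z).$$
The output $(\boldsymbol r_1,\dots,\boldsymbol r_T)$ is a function of $z$. Integrating over the transcripts whose output lies in $O$, and summing over the finitely many patterns, proves the theorem. $\square$

Since the bound holds for the whole transcript, the server may also release the noisy dissimilarities $y_t/d$ under the same guarantee.

## 5 Conclusion

PBD and PBA are private for the same reason: neither spends more than what is left in the current window. PBD does so by definition. For PBA, the slots before the first free slot pay for the earlier publications, and the remaining slots pay for the current one. Multiplying the density bounds of the individual calls then gives $(\boldsymbol w,\boldsymbol\epsilon)$-EPDP.

## Appendix

The following examples show that the two conventions of Section 3.2 are necessary. They are not used in the proof. Both take $\boldsymbol r_0=0$.

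### A.1 Ownership of the Changed Event

Let $d=T=1$, and let two users have requirements $(1,0.1)$ and $(1,4)$. Let $D_1$ have no events, and let $D'_1$ have only an event of $u_2$.

Every call has budgets $(0.05,2)$ or $(0.025,1)$. The smaller threshold has error at least 800, and the larger has error at most 3. OBS therefore selects the larger one, $\theta\ge1$, and always keeps the row of $u_2$.

A publication is at least as likely under $D'_1$ as under $D_1$. Given a publication, the event $\boldsymbol r_1>1$ has probability $1/2$ under $D'_1$ and $e^{-\theta}/2$ under $D_1$. Its unconditional probability ratio is thus at least $e>e^{0.1}$. So the bound $e^{\epsilon_1}$ cannot extend to changes in the data of $u_2$.

### A.2 Replacement of an Event

Let $d=T=2$, with one user whose requirement is $(1,1)$. The prefixes agree at slot 1. At slot 2 the row is $(1,0)$ in $S_2$ and $(0,1)$ in $S'_2$. The row is always kept, and no slot is nullified. The threshold in line 1 is $1/2$. The threshold in line 3 is $\theta=1/4$ for PBD and $\theta=1/2$ for PBA.

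Condition on a value $\boldsymbol r_1\in[-1,0]\times[1,2]$. This set has positive probability, and $\boldsymbol r_1$ has the same law under both inputs. Then $y_2$ is centered at some $\mu\le4$ under $S_2$, and at $\mu-2$ under $S'_2$. A publication occurs exactly when $y_2>2\sqrt2/\theta$. This cutoff exceeds 4, so a publication is $e$ times as likely under $S_2$.

The event $\boldsymbol r_2\in[1,\infty)\times(-\infty,0]$ requires a publication and contributes a further factor $e^{2\theta}$. The total ratio is $e^{1+2\theta}>e$, which violates the requirement.

A replacement is a deletion followed by an insertion. Applying Theorem 4.1 twice therefore gives the bound $e^{2\epsilon_i}$ for replacements, and this example shows that PBA attains it.
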